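\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}

\def\bfx{{\bf x}}
\def\calX{{\mathcal X}}
\def\calL{{\mathcal L}}
\def\calF{{\mathcal F}}
\def\calE{{\mathcal E}}
\def\calK{{\mathcal K}}
\def\E{{\mathbb E}}
\def\len{{\rm len}}
\def\poly{{\rm poly}}
\def\Var{{\rm Var}}

\begin{document}

\title{\textbf{Bond Cutset Coding: Near-Entropy Compression of\\ Ferromagnetic Potts and Multispin Ising Models\\ on Arbitrary Graphs}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a lossless code for Markov random fields whose redundancy does not rely on the graph having small separators. It applies to exponential families with nonnegative parameters whose statistic is $\{0,1\}$-valued, positively correlated, and tractable at zero temperature. These include ferromagnetic Potts models and ferromagnetic Ising models with interactions of any order. For these models, on any graph and at any temperature, with the alphabet and $\epsilon>0$ fixed, a randomly designed polynomial-time prefix code has, with high probability, length at most $-\log_2p(\bfx)+\epsilon n+O_\epsilon(1)$ on every $n$-pixel image $\bfx$. For Potts models with bounded average degree and parameters bounded away from $0$ and $\infty$, the time is $2^{\tilde O(1/\epsilon)}\tilde O(n)$. Up to logarithms, this is the tradeoff that Reduced Cutset Coding guarantees on the square lattice. In place of a cutset of pixels, the encoder first describes a set of interactions that the image satisfies. We also show that, if decoding random linear codes is exponentially hard, the class contains models with dense interactions on which every polynomial-time pixel-by-pixel coder has linear redundancy.
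\end{abstract}

\section{Introduction}\label{sec:intro}

A Markov random field (MRF) on a set $V$ of $n$ pixels is specified by a statistic $t=(t_c:c\in C)$, with one component for each of $m$ interactions, and a parameter vector $\theta$. It gives the image $\bfx$ a probability $p(\bfx;\theta)$ proportional to $\exp\langle\theta,t(\bfx)\rangle$. An ideal lossless code spends $-\log_2p(\bfx;\theta)$ bits on $\bfx$. Arithmetic coding would attain this, but it needs conditional probabilities of pixels, and on a graph with many cycles these are in general intractable.

Reduced Cutset Coding (RCC), due to Reyes and Neuhoff \cite{rn2010,rn2016}, works around the difficulty in two steps. It encodes a cutset of pixels with an approximate distribution, and then encodes the remaining pixels optimally, which is possible because removing the cutset leaves a tractable graph. On the square lattice, strips of width $k$ give redundancy $O(1/k)$ per pixel at a cost exponential in $k$. This guarantee comes from the geometry of the lattice. On an expander, any cutset that leaves a tractable graph contains a constant fraction of the pixels. At the end of \cite{rn2016}, Reyes and Neuhoff ask what can be gained when the statistic is \emph{positively correlated} \cite{rn2009}, meaning that its components have nonnegative covariances for all $\theta\ge0$.

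We show that positive correlation can take the place of geometry. Suppose that each $t_c$ is the indicator of a constraint, such as $x_i=x_j$ in the Potts model. \emph{Bond Cutset Coding} first describes a set $\omega$ of constraints satisfied by $\bfx$, called \emph{bonds}. It then gives the index of $\bfx$ among the $N(\omega)$ images that satisfy them. If the bonds are described with a coding distribution $Q$, the code length obeys
\begin{equation}\label{eq:decomp}
\len(\bfx)\;\le\;-\log_2p(\bfx;\theta)\;+\;\max_\omega\log_2\frac{\varphi(\omega)}{Q(\omega)}\;+\;\Delta_{\rm sel},
\end{equation}
where $\varphi$ is the random-cluster distribution of the MRF. Borrowing a term from \cite{rn2016}, we call the middle term the \emph{distribution redundancy}. The last term, the \emph{selection redundancy}, is the overhead of choosing one $\omega$ among the many that would serve. The second step of the code is a zero-temperature problem. We assume that it is tractable, as it is for Potts models, where it amounts to coloring clusters, and for multispin Ising models, where it is linear algebra. The real task is to find an efficiently computable $Q$ with small distribution redundancy, even at a phase transition.

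Our results are as follows, for positively correlated indicator statistics that are tractable at zero temperature and whose constraints each hold for a constant fraction of all images. When the parameters are bounded away from $0$ and $\infty$, describing the bonds in about $k\ln k$ stages gives redundancy $O((m/k+k)\ln^2k)$ on every image, at a cost of $\exp(O(k\ln^2k))$ zero-temperature computations. For arbitrary $\theta\ge0$ and a fixed alphabet, redundancy $\epsilon d+\poly(1/\epsilon)$ is attained in time $2^{\poly(1/\epsilon)}$ times a polynomial. Here $d$ is a rank of the constraint system, and it is $O(n)$ for Potts and multispin Ising models however many interactions they have. The code is designed at random once, is deterministic thereafter, and meets these bounds with high probability. Finally, under a standard hardness assumption, no coder that works pixel by pixel can attain vanishing redundancy on the whole class.

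To our knowledge, no polynomial-time code with vanishing redundancy per pixel was previously known at all temperatures even for the three-state Potts model on general graphs of bounded degree. The codes of \cite{rn2010,rn2016,rn2017} rely on tractable subgraphs. The general compression theorems of \cite{tvz,hln} need hypotheses such as a small-space sampler, approximate counting with self-reducibility, or a next-bit predictor. The partition function can be approximated in polynomial time for the pairwise Ising ferromagnet \cite{js}, but for the Potts model this is \#BIS-hard \cite{gj}. The recent approximation scheme of Liu and Yin \cite{ly} for \#BIS and related log-supermodular sums is far more accurate than we need, but takes subexponential time.

Several ingredients are borrowed. The joint distribution of pixels and bonds is that of Edwards and Sokal \cite{es}. Paying only a relative entropy for a latent variable is the idea behind bits-back coding \cite{hvc,ruan} and channel simulation \cite{hjmr,flamich}. A single stage of our $Q$ is a discretized form of the L-field bound of Djolonga and Krause \cite{dk}; see also \cite{sb}. Our recursion resembles the formula of Hazan and Jaakkola \cite{hj} for the log-partition function, which alternates an expectation and a maximum once for each variable. The point here is that a number of alternations independent of $m$ suffices. Lemma \ref{lem:dom} uses the thinning identity that underlies field dynamics \cite{cfyz}, and Lemma \ref{lem:peel} adapts the sparse certificates of Nagamochi and Ibaraki \cite{ni}.

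Section \ref{sec:background} fixes notation. Section \ref{sec:bcc} describes the code and states the main theorem. Section \ref{sec:compute} constructs the coding distribution, Section \ref{sec:tradeoffs} bounds its redundancy, and Section \ref{sec:arbitrary} removes the dependence on the size and number of the parameters. Section \ref{sec:example} treats the examples and the limits of pixel-by-pixel coding.

\section{Background}\label{sec:background}

We identify subsets with their indicator vectors and write $|y|$ for the number of ones in $y$. Running times count exact arithmetic operations, including logarithms and exponentials. The notation $\tilde O$ hides logarithmic factors.

\subsection{Markov Random Fields and Positive Correlation}

Let $\calX$ be an alphabet of size $q\ge2$, and let
\[
p(\bfx;\theta)=\exp\{\langle\theta,t(\bfx)\rangle-\Phi(\theta)\},\qquad \bfx\in\calX^V,\quad\theta\ge0 .
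\]
Throughout, $t$ is an \emph{indicator statistic}: each $t_c$ takes values in $\{0,1\}$, and $\bfx$ \emph{satisfies constraint} $c$ if $t_c(\bfx)=1$. Any two-valued statistic can be rescaled to this form. A constraint may involve any number of pixels, and the graph of the MRF joins pixels that share a constraint. We let $\alpha>0$ be such that each constraint is satisfied by at least a fraction $\alpha$ of all images. The statistic is \emph{positively correlated} if ${\rm Cov}_\theta(t_c,t_{c'})\ge0$ for all $c,c'$ and all $\theta\ge0$.

For $\omega\subseteq C$, let $A_\omega$ be the set of images satisfying every constraint in $\omega$, and let $N(\omega)=|A_\omega|$. We call $t$ \emph{tractable at zero temperature} if the following two operations take polynomial time.
\begin{itemize}
\item A \emph{sweep}: given an ordered list of constraints, compute $\ln N(\omega)$ for every initial segment $\omega$ of the list.
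\item \emph{Indexing}: given $\omega$, evaluate a fixed bijection from $A_\omega$ to $\{1,\ldots,N(\omega)\}$, or its inverse.
\end{itemize}
We charge at least $(n+m)\log(n+m)$ operations for a sweep, so that sorting and other bookkeeping can be absorbed into the number of sweeps.

A \emph{rank bound} is an integer $d$ with $n\le d\le n+m$ that bounds the length of every list of constraints along which $N$ strictly decreases at each step.

\subsection{Bonds and Supermodularity}

Given an image $\bfx$, let $P(\omega|\bfx)$ be the distribution under which each satisfied constraint $c$ becomes a bond independently with probability $1-e^{-\theta_c}$, and no violated constraint does. For $\theta>0$, put
\begin{equation}\label{eq:f}
f(\omega)=\ln N(\omega)+\sum_{c\in\omega}\ln(e^{\theta_c}-1),\qquad \varphi(\omega)=e^{f(\omega)-\Phi(\theta)} .
\end{equation}
Multiplying out the factors gives the Edwards--Sokal identity
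\begin{equation}\label{eq:es}
p(\bfx;\theta)\,P(\omega|\bfx)=\frac{\varphi(\omega)}{N(\omega)}\qquad\text{for }\bfx\in A_\omega .
\end{equation}
In particular, $\varphi$ is the marginal distribution of the bonds.

A function $g$ on a binary cube is \emph{supermodular} if $g(y\vee y')+g(y\wedge y')\ge g(y)+g(y')$. It suffices to check this when $y$ and $y'$ differ in two coordinates. We use four standard facts.

\begin{enumerate}
\item[(F1)] \cite{fkg} If $\nu$ is proportional to $e^g$ with $g$ supermodular, then the coordinates have nonnegative covariances, and $\nu(v_c=1|v_B=y)$ is nondecreasing in $y$. Consequently $\nu(v_c=1|v_B={\bf1})$ is nondecreasing in the set $B$.
\item[(F2)] \cite{lovasz} Let $g$ be supermodular on $\{0,1\}^D$, and put $\hat g(u)=\int_0^1g(1[u>\tau])\,d\tau$ for $u\in[0,1]^D$. Switch on the coordinates in decreasing order of $u$, and let $\ell_u$ be the affine function with constant term $g({\bf0})$ whose coefficients are the resulting increments of $g$. Then $\ell_u\ge g$ on $\{0,1\}^D$, and $\ell_u(u)=\hat g(u)$.
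\item[(F3)] \cite{zinkevich} Let $g_1,\ldots,g_I$ be affine functions whose linear coefficients are at most $\Gamma$ in absolute value. Let $u_1\in[0,1]^D$, and let $u_{i+1}$ be the projection of $u_i+\nabla g_i/(\Gamma\sqrt I)$ onto $[0,1]^D$, where $g_i$ may depend on $u_i$. Then
\[
\max_{u\in[0,1]^D}\frac1I\sum_ig_i(u)\le\frac1I\sum_ig_i(u_i)+\frac{\Gamma D}{\sqrt I}.
\]
\item[(F4)] \cite{mcdiarmid} Suppose a function of $J$ independent random variables changes by at most $\gamma$ when one of them changes. Then it exceeds its mean by more than $\Delta$ with probability at most $\exp(-2\Delta^2/(J\gamma^2))$.
\end{enumerate}

The next proposition is how positive correlation enters.

\begin{proposition}\label{prop:super}
The statistic $t$ is positively correlated if and only if $N$ is everywhere positive and $\ln N$ is supermodular. In that case, for $\theta>0$, the function $f$ is supermodular, and changing one coordinate changes $f$ by at most
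\begin{equation}\label{eq:L}
L=\ln(1/\alpha)+\max_c|\ln(e^{\theta_c}-1)| .
\end{equation}
\end{proposition}

\begin{proof}
Suppose $t$ is positively correlated and $N(\omega)>0$. Send the parameters in $\omega$ to infinity and set the others to zero. The MRF tends to the uniform distribution on $A_\omega$, so
\[
N(\omega\cup\{c,c'\})\,N(\omega)\ge N(\omega\cup\{c\})\,N(\omega\cup\{c'\}).
\]
Single constraints are satisfiable, so induction on $|\omega|$ shows that $N>0$ everywhere. The same inequality then gives supermodularity. It follows that $\alpha\le N(\omega\cup\{c\})/N(\omega)\le1$, which gives (\ref{eq:L}).

Conversely, let $\ln N$ be supermodular, $\theta>0$ and $c\ne c'$. Under $\varphi$, the covariance of $\omega_c$ and $\omega_{c'}$ is $(1-e^{-\theta_c})(1-e^{-\theta_{c'}})\,{\rm Cov}_\theta(t_c,t_{c'})$, and it is nonnegative by (F1). The case $\theta\ge0$ follows by continuity.
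\end{proof}

\section{Bond Cutset Coding}\label{sec:bcc}

The code depends on some random choices, which we call its \emph{design}. They are made before the image is seen and are known to both encoder and decoder. For every design, the code is deterministic, prefix-free and lossless. The main result bounds its length.

\begin{theorem}\label{thm:main}
Let $t$ be a positively correlated indicator statistic that is tractable at zero temperature.
\begin{enumerate}
\item[(a)] Let $\theta>0$, let $L$ be given by (\ref{eq:L}), and let $k\ge8e^L$ be an integer. With probability at least $1-4^{-m}$ over the design, every image satisfies
\[
\len(\bfx)\le-\log_2p(\bfx;\theta)+O\Big(\Big(\frac{e^Lm}{k}+k\Big)\ln^2k\Big).
\]
Encoding and decoding each take $\exp(O(k\ln^2k))$ sweeps and one indexing. The implied constants are absolute.
\item[(b)] Let $\theta\ge0$ be arbitrary, let $0<\epsilon<1$, and let a rank bound $d$ be given. With probability at least $1-2^{-n}$ over the design, every image satisfies
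\[
\len(\bfx)\le-\log_2p(\bfx;\theta)+\epsilon d+\poly(1/\epsilon).
\]
Design, encoding and decoding each take at most $m+2^{\poly(1/\epsilon)}$ sweeps and one indexing. The polynomials depend only on $q$ and $\alpha$.
\end{enumerate}
\end{theorem}

Averaging over $\bfx$ bounds the expected length by the entropy of the MRF plus the same redundancy. Part (a) is proved in this section and the next two, and part (b) in Section \ref{sec:arbitrary}. Until then we keep the hypotheses of (a). Note that they imply $k\ge8$ and $L\le\ln k-2$.

Let $r=\lceil k\ln k\rceil$. A \emph{staged distribution} $Q$ on $\{0,1\}^C$ visits disjoint sets $B_1,\ldots,B_{r+1}$ that together cover $C$. The set $B_j$ and a product distribution $Q_j$ on $\{0,1\}^{B_j}$ are determined by the bond values on the earlier sets, and
\[
Q(\omega)=\prod_jQ_j(\omega_{B_j}).
\]
We require each value of each bond to have probability at least $1/k$ under $Q_j$.

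Drawing $\omega$ from $P(\cdot|\bfx)$ and encoding it with $Q$ would waste the bits spent on the randomness of the draw. The next proposition avoids this waste and establishes (\ref{eq:decomp}).

\begin{proposition}\label{prop:select}
Every staged distribution $Q$ yields a prefix code that satisfies (\ref{eq:decomp}) with $\Delta_{\rm sel}=O((m/k+r)\ln k)$. Apart from computing the sets $B_j$ and the distributions $Q_j$, encoding and decoding take $2^{O(k)}m$ operations and one indexing.
\end{proposition}

\begin{proof}
Split each $B_j$ into chunks of $k$ bonds and at most one shorter chunk. Consider a chunk $J$, and let $Q_J$ be the marginal of $Q_j$ on it. The marginal of $P(\cdot|\bfx)$ on $J$ depends only on the pattern $\pi=(t_c(\bfx):c\in J)$, and we denote it by $P_\pi$. For an integer $\ell$, define
\[
S_{\pi,\ell}=\{y\in\{0,1\}^J:\ 2^\ell\le P_\pi(y)/Q_J(y)<2^{\ell+1}\}.
\]
The ratio $P_\pi/Q_J$ is at most $k^k$, and it is below $1/2$ with $P_\pi$-probability at most $1/2$. Let $\Lambda=\lfloor k\log_2k\rfloor+2$. It follows that some level $\ell(\pi)\in\{-1,\ldots,\Lambda-2\}$ has $P_\pi(S_{\pi,\ell(\pi)})\ge1/(2\Lambda)$, and hence
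\[
Q_J(S_{\pi,\ell(\pi)})\ge2^{-\ell(\pi)-2}/\Lambda .
\]

For each level $\ell$, build a list that meets every set $S_{\pi,\ell}$ with $\ell(\pi)=\ell$. To do so, repeatedly append the $y$ lying in the largest number of sets not yet met. By averaging over $Q_J$, each step meets at least a fraction $2^{-\ell-2}/\Lambda$ of the remaining sets. There are at most $2^k$ sets, so the list has length at most $k2^{\ell+2}\Lambda$. The lists are built in $2^{O(k)}$ operations, with ties broken by a fixed rule, from information that the decoder also has.

The encoder sends the level $\ell(\pi)$, followed by the position in that level's list of an element $y\in S_{\pi,\ell(\pi)}$. Both sides set $\omega_J=y$. The number of bits used is at most
\[
\ell(\pi)+O(\ln k)\le\log_2\frac{P_\pi(y)}{Q_J(y)}+O(\ln k).
\]

After at most $m/k+r+1$ chunks, both sides know a set $\omega$ with $P(\omega|\bfx)>0$, so that $\bfx\in A_\omega$. The encoder finishes by sending the index of $\bfx$ in $\lceil\log_2N(\omega)\rceil$ bits. The length of each field is determined by the earlier fields, so the code is prefix-free. By (\ref{eq:es}), its length is at most
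\[
\log_2\frac{P(\omega|\bfx)N(\omega)}{Q(\omega)}+\Delta_{\rm sel}
=-\log_2p(\bfx;\theta)+\log_2\frac{\varphi(\omega)}{Q(\omega)}+\Delta_{\rm sel}. \qedhere
\]
\end{proof}

The set $\omega$ chosen here need not be typical for $\varphi$. This is why we need a bound on $\varphi/Q$ that holds everywhere.

\section{Computing the Coding Distribution $Q$}\label{sec:compute}

Let $H$ be the binary entropy function in nats, and let $H_k$ be its piecewise linear interpolation at the multiples of $1/k$. The slopes of $H_k$ are
\[
\lambda_a=k\big[H(a/k)-H((a-1)/k)\big],\qquad a=1,\ldots,k .
\]
They decrease in $a$ and satisfy $|\lambda_a|\le1+\ln k$. Define
\[
\psi(w)=\frac1k\sum_{a=1}^k\max(w+\lambda_a,0)=\max_{0\le u\le1}\,[wu+H_k(u)] .
\]
The difference $\ln(1+e^w)-wu-H(u)$ is the binary divergence between $u$ and $u^*=e^w/(1+e^w)$. If $u^*\le1/2$ and $u=\lfloor ku^*\rfloor/k$, this divergence is at most $(u^*-u)/(1-u^*)\le2/k$. The case $u^*>1/2$ is symmetric, so
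\begin{equation}\label{eq:psi}
\psi(w)\le\ln(1+e^w)\le\psi(w)+2/k .
\end{equation}

For a function $g$ on $\{0,1\}^B$, define
\[
\calL_B[g]=\frac1k\sum_{a=1}^k\ \max_{y\in\{0,1\}^B}\big[g(y)+\lambda_a|y|\big].
\]
This operator is our substitute for $\ln\sum_ye^{g(y)}$. It is monotone in $g$ and commutes with adding a constant. On an affine function $\beta+\langle w,y\rangle$ it takes the value $\beta+\sum_c\psi(w_c)$.

The design consists of $M=k^5$ independent, uniformly random colorings of $C$ with $k$ colors. Let $\calK$ be the list of their $Mk$ color classes. A \emph{state} $z$ is an assignment of values to a subset of the bonds, and $W_z$ is the set of bonds it leaves unassigned. We define, backward from $j=r$,
\begin{align}
F_r(z)&=\max_{v\in\{0,1\}^{W_z}}f(z,v)+|W_z|\ln2,\nonumber\\
F_{j-1}(z)&=\frac1{Mk}\sum_{K\in\calK}\calL_{K\cap W_z}\big[F_j(z,\cdot)\big].\label{eq:rec}
\end{align}
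We write $F_0$ for the value at the empty state. The coder never evaluates $F_j$ exactly. It needs only the following affine upper bounds.

\begin{proposition}\label{prop:affine}
Let $1\le j\le r$, let $z$ be a state, and let $B\subseteq W_z$. With $\exp(O(k\ln^2k))$ sweeps one can compute a number $\beta$ and a vector $w\in[-L,L]^B$ such that
\begin{align}
F_j(z,y)&\le\beta+\langle w,y\rangle\qquad\text{for all }y\in\{0,1\}^B,\label{eq:aff1}\\
\beta+\sum_{c\in B}\psi(w_c)&\le\calL_B[F_j(z,\cdot)]+m/k^2 .\label{eq:aff2}
\end{align}
\end{proposition}

\begin{proof}
Unroll the recursion (\ref{eq:rec}) into a tree of depth $r-j$, in which each internal node has one child for each of the $k^7$ pairs $(K,a)$. Give each non-root node its own copy of the bonds that are maximized over there. Give each leaf, in addition, a copy of the bonds still unassigned. Let $Y$ collect all of these variables. Maxima in different branches are over different variables, so
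\[
F_j(z,y)=\max_Y\calF(y,Y),
\]
where $\calF$ is an average of one term for each leaf. The term for a leaf is $f$, evaluated at $z$, $y$ and the copies on the path to that leaf, plus an affine function of those copies.

Thus $\calF$ is a supermodular function of $D\le k^{7r}m$ binary variables. Its increments are at most $L$ in absolute value in the coordinates of $y$, and at most $L+1+\ln k\le2\ln k$ in those of $Y$. The affine function $\ell_u$ of (F2) is found with one sweep per leaf.

For $u\in[0,1]^D$, let $u_B$ be its part in the coordinates of $y$. Since $H_k(u_c)=\int_0^{u_c}\lambda_{\lceil k\tau\rceil}\,d\tau$, we have
\begin{equation}\label{eq:relax}
\hat\calF(u)+\sum_{c\in B}H_k(u_c)
=\int_0^1\Big(\calF(1[u>\tau])+\lambda_{\lceil k\tau\rceil}\big|1[u_B>\tau]\big|\Big)d\tau
\le\calL_B[F_j(z,\cdot)] .
\end{equation}

Run the iteration of (F3) with $\Gamma=2\ln k$ for $I=\lceil(2k^{7r+2}\ln k)^2\rceil$ steps. Take $g_i$ to be $\ell_{u_i}$ plus a tangent at $u_i$ of the concave function $\sum_{c\in B}H_k(u_c)$. Then $g_i(u_i)$ is the left side of (\ref{eq:relax}) at $u_i$. Let $\bar\ell$ be the average of the $\ell_{u_i}$. Tangents lie above a concave function, so (F3) gives
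\[
\max_u\Big[\bar\ell(u)+\sum_{c\in B}H_k(u_c)\Big]\le\calL_B[F_j(z,\cdot)]+m/k^2 .
\]
Define $\beta$ and $w$ by $\beta+\langle w,y\rangle=\max_Y\bar\ell(y,Y)$. The last display is then (\ref{eq:aff2}), and (\ref{eq:aff1}) holds because $\bar\ell\ge\calF$. Each $w_c$ is an average of increments of $\calF$, so $|w_c|\le L$.
\end{proof}

We can now define $Q$. At stage $j\le r$, with $z$ the bond values described so far, apply Proposition \ref{prop:affine} to $B=K\cap W_z$ for every $K\in\calK$. Let $B_j$ be the candidate that minimizes $\beta+\sum_c\ln(1+e^{w_c})$, and set
\[
Q_j(y)=\prod_{c\in B_j}\frac{e^{w_cy_c}}{1+e^{w_c}} .
\]
Let $B_{r+1}$ contain the remaining bonds, and let $Q_{r+1}$ be uniform. Since $1+e^L\le k$, this is a staged distribution.

\begin{proposition}\label{prop:Q}
For every $\omega$, we have $f(\omega)-\ln Q(\omega)\le F_0+3rm/k^2$.
\end{proposition}

\begin{proof}
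The candidates at stage $j$ have average size at most $m/k$. By (\ref{eq:psi}), (\ref{eq:rec}) and (\ref{eq:aff2}), the average of $\beta+\sum_c\ln(1+e^{w_c})$ over the candidates is therefore at most $F_{j-1}(z)+3m/k^2$. The chosen candidate is no worse than the average, so (\ref{eq:aff1}) gives
\[
F_j(z,y)-\ln Q_j(y)\le F_{j-1}(z)+3m/k^2\qquad\text{for all }y .
\]
At the last stage, $f(z,v)-\ln Q_{r+1}(v)\le F_r(z)$ for all $v$. Adding these inequalities along the stages of $\omega$ gives the claim.
\end{proof}

\section{Tradeoffs between Stages and Redundancy}\label{sec:tradeoffs}

By Proposition \ref{prop:Q}, the distribution redundancy is governed by $F_0-\Phi(\theta)$. One expects this to be small, because the bonds of one stage form a sparse random set and should be nearly independent. That expectation fails where two phases coexist, since there a sparse set of bonds can influence all the others. The next proposition shows that the total loss is small nonetheless.

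\begin{proposition}\label{prop:value}
With probability at least $1-4^{-m}$ over the design,
\[
F_0\le\Phi(\theta)+O\big(e^Lm\ln^2k\,/\,k\big).
\]
\end{proposition}

We compare $F_j$ with the true conditional log-partition function, averaged over a small random field $h$. For a state $z$, put
\[
\Phi(z;h)=\ln\sum_{v\in\{0,1\}^{W_z}}e^{f(z,v)+h|v|},\qquad
\nu_h(v)=e^{f(z,v)+h|v|-\Phi(z;h)},\qquad \mu_c(h)=\nu_h(v_c=1).
\]
With $\xi$ a standard Gaussian variable, define
\[
s=\frac{8e^L}{k}\le1,\qquad\delta_j^2=4s^2+\frac{sj}{k},\qquad\eta_j=\frac{s}{\delta_j}\le\frac12,\qquad
\Psi_j(z)=\E\,\Phi(z;\delta_j\xi).
\]
The field appears only in the analysis. In the next two lemmas $z$ is fixed, and $B$ contains each element of $W_z$ independently with probability $1/k$. The first lemma says that forcing the bonds of $B$ to one value has, on average, no more effect than shifting the field by $s$.

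\begin{lemma}\label{lem:dom}
For $c\in W_z$, let
\[
a^1_c(h,B)=\nu_h(v_c=1\,|\,v_{B\setminus\{c\}}={\bf1}),\qquad
a^0_c(h,B)=\nu_h(v_c=0\,|\,v_{B\setminus\{c\}}={\bf0}).
\]
If $|h|\le1$, then $\E_B\,a^1_c\le\mu_c(h+s)$ and $\E_B\,a^0_c\le1-\mu_c(h-s)$.
\end{lemma}

\begin{proof}
Draw $v$ from $\nu_{h+s}$, and form a set $A$ by keeping each element of $v$ independently with probability $1-e^{-s}$. The probability of the pair $(v,A)$ is proportional to
\[
\nu_h(v)\,(e^s-1)^{|A|}\,1[A\subseteq v].
\]
Given $A$, the law of $v$ is therefore $\nu_h(\cdot\,|\,v_A={\bf1})$, and so
\[
\mu_c(h+s)=\E_A\,\nu_h(v_c=1\,|\,v_A={\bf1}).
\]
Conditionally on the values and coin flips at all other bonds, a given bond lies in $A$ with probability at least
\[
\frac{1-e^{-s}}{1+e^{L+1}}\ge\frac{s/2}{4e^L}=\frac1k .
\]
Revealing one bond at a time, we can thus couple $A$ and $B$ so that $B\subseteq A$. The first inequality now follows from (F1). The second follows by exchanging zeros and ones, which preserves supermodularity.
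\end{proof}

The second lemma bounds the loss in one stage, uniformly over states.

\begin{lemma}\label{lem:stage}
For $1\le j\le r$ and every state $z$,
\[
\E_B\,\calL_B[\Psi_j(z,\cdot)]\le\Psi_{j-1}(z)+\frac mk\big(25\eta_j^2+4\delta_j^2\big).
\]
\end{lemma}

\begin{proof}
Write $\delta=\delta_j$, $\eta=\eta_j$ and $h=\delta\xi$. By the chain rule and (F1), every $y\in\{0,1\}^B$ satisfies
\[
\Phi(z,y;h)+h|y|-\Phi(z;h)=\ln\nu_h(v_B=y)\le\sum_{c\in B}\ln a^{y_c}_c(h,B).
\]
Average over $h$, which has mean zero, and introduce the geometric means $g^i_c(B)=\exp\E_h\ln a^i_c(h,B)$ for $i=0,1$. We obtain
\[
\Psi_j(z,y)\le\Psi_j(z)+\sum_{c\in B}\ln g^{y_c}_c .
\]
The right side is affine in $y$, so (\ref{eq:psi}) gives
\[
\calL_B[\Psi_j(z,\cdot)]\le\Psi_j(z)+\sum_{c\in B}\ln(g^0_c+g^1_c).
\]
The numbers $g_c^i$ do not depend on whether $c\in B$. Using $\ln x\le x-1$, we conclude that
\begin{equation}\label{eq:stage1}
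\E_B\,\calL_B[\Psi_j(z,\cdot)]\le\Psi_j(z)+\frac1k\sum_{c\in W_z}\big(\E_Bg^0_c+\E_Bg^1_c-1\big).
\end{equation}

Fix $c$. Let $R=\mu_c(\delta\xi+s)$ and $\sigma_c^2=\Var\,R$. Note that $\Pr(|h|>1)\le\min(\delta^2,1)$. Jensen's inequality, Minkowski's inequality and Lemma \ref{lem:dom} give, in turn,
\[
\E_Bg^1_c\le\E_B\Big(\E_h\sqrt{a^1_c}\Big)^2\le\Big(\E_h\sqrt{\E_Ba^1_c}\Big)^2
\le\Big(\E\sqrt R+\Pr(|h|>1)\Big)^2\le\big(\E\sqrt R\big)^2+3\delta^2 .
\]
Squaring is $2$-Lipschitz on $[0,1]$, so
\[
(\E\sqrt R)^2=\E R-\Var\sqrt R\le\E R-\sigma_c^2/4 .
\]
Bounding the other geometric mean by the arithmetic mean gives $\E_Bg^0_c\le1-\E\mu_c(\delta\xi-s)+\delta^2$. Therefore
\begin{equation}\label{eq:stage2}
\E_Bg^0_c+\E_Bg^1_c-1\le\E\big[\mu_c(\delta\xi+s)-\mu_c(\delta\xi-s)\big]-\sigma_c^2/4+4\delta^2 .
\end{equation}

The negative term will absorb the effect of a sharp transition. Put $G(\xi)=R-\E R$, which has mean zero and variance $\sigma_c^2$. A Gaussian change of measure and the Cauchy--Schwarz inequality give, since $\eta\le1/2$,
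\begin{align}
\E\big[\mu_c(\delta\xi+s)-\mu_c(\delta\xi-s)\big]&=\E\big[G(\xi)\,(1-e^{-2\eta\xi-2\eta^2})\big]
\le\sigma_c\sqrt{e^{4\eta^2}-1}\le3\eta\sigma_c,\label{eq:shift}\\
\E\big[\xi\mu_c(\delta\xi)\big]&=\E\big[G(\xi)\,(\xi+\eta)e^{-\eta\xi-\eta^2/2}\big]
\le\sigma_c\sqrt{e^{\eta^2}(1+\eta^2)}\le2\sigma_c .\label{eq:slope}
\end{align}

It remains to pass from $\Psi_j(z)$ to $\Psi_{j-1}(z)$. As a function of $\delta$, the quantity $\E\Phi(z;\delta\xi)$ is convex, with derivative $\sum_c\E[\xi\mu_c(\delta\xi)]$. Also $\delta_j-\delta_{j-1}\le(\delta_j^2-\delta_{j-1}^2)/\delta_j=\eta/k$. By (\ref{eq:slope}),
\begin{equation}\label{eq:grow}
\Psi_j(z)\le\Psi_{j-1}(z)+\frac1k\sum_{c\in W_z}2\eta\sigma_c .
\end{equation}
Combining (\ref{eq:stage1}), (\ref{eq:stage2}), (\ref{eq:shift}) and (\ref{eq:grow}), each $c$ contributes at most
\[
\frac1k\big(5\eta\sigma_c-\sigma_c^2/4+4\delta^2\big)\le\frac1k\big(25\eta^2+4\delta^2\big). \qedhere
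\]
\end{proof}

With both lemmas in hand, we return to Proposition \ref{prop:value}.

\begin{proof}[Proof of Proposition \ref{prop:value}]
We first replace the expectation in Lemma \ref{lem:stage} by the average over $\calK$. Let $c\in W_z\setminus B$, and let $i\in\{0,1\}$ denote a value of bond $c$. The identity $e^{\Phi(z,y;h)}=\sum_ie^{\Phi(z,y,i;h)+hi}$ implies
\[
\max_i\Psi_j(z,y,i)\le\Psi_j(z,y)\le\Psi_j(z,y,0)+L+\ln2+\delta_j .
\]
Since $\psi(0)\le\ln2$, adding $c$ to $B$ changes $\calL_B[\Psi_j(z,\cdot)]$ by at most $L+\ln2+\delta_j$. This is at most $2\ln k$, because $\delta_j^2\le5+\ln k$.

Changing the color of one bond in one coloring alters two classes. It therefore changes the average of $\calL_{K\cap W_z}[\Psi_j(z,\cdot)]$ over $K\in\calK$ by at most $4\ln k/(Mk)$. The functions $\Psi_j$ do not depend on the design, and each $K\cap W_z$ has the law of $B$. Put
\[
e_j=\frac mk\Big(25\eta_j^2+4\delta_j^2+\frac1k\Big).
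\]
By Lemma \ref{lem:stage} and (F4), the inequality
\begin{equation}\label{eq:good}
\frac1{Mk}\sum_{K\in\calK}\calL_{K\cap W_z}[\Psi_j(z,\cdot)]\le\Psi_{j-1}(z)+e_j
\end{equation}
fails with probability at most $\exp(-mk^3/(8\ln^2k))$. There are $r3^m$ pairs $(j,z)$, and $k\ge8$. Hence (\ref{eq:good}) holds for all pairs with probability at least $1-4^{-m}$.

On this event we claim that, for all $j$ and $z$,
\[
F_j(z)\le\Psi_j(z)+(1-1/k)^{r-j}\,|W_z|\ln2+\sum_{l=j+1}^re_l .
\]
For $j=r$ this holds because convexity in $h$ gives $\Psi_r(z)\ge\Phi(z;0)\ge\max_vf(z,v)$. The step from $j$ to $j-1$ follows from (\ref{eq:rec}), the monotonicity of $\calL_B$ and (\ref{eq:good}), since $|W_z\setminus K|$ averages to exactly $(1-1/k)|W_z|$.

Now take $j=0$ and the empty state. There $\Psi_0\le\Phi(\theta)+m\delta_0=\Phi(\theta)+2sm$, and $(1-1/k)^r\le1/k$. Moreover,
\[
\frac1k\sum_{l=1}^r\eta_l^2\le s\sum_{l=1}^r\frac1l=O(s\ln k),\qquad
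\frac1k\sum_{l=1}^r\delta_l^2\le\frac rk\Big(4s^2+\frac{sr}k\Big)=O(s\ln^2k),
\]
and $r/k^2=O(s\ln k)$. Hence $F_0\le\Phi(\theta)+O(sm\ln^2k)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}(a)]
By (\ref{eq:f}) and Propositions \ref{prop:Q} and \ref{prop:value}, with probability at least $1-4^{-m}$ we have
\[
\ln\frac{\varphi(\omega)}{Q(\omega)}\le O(e^Lm\ln^2k/k)\qquad\text{for all }\omega .
\]
Proposition \ref{prop:select} then gives the bound on the length. Encoder and decoder each invoke Proposition \ref{prop:affine} a total of $rk^6$ times, which takes $\exp(O(k\ln^2k))$ sweeps.
\end{proof}

\section{Arbitrary Parameters and Dense Graphs}\label{sec:arbitrary}

The bound just proved is weak when $m$ is much larger than $n$, or when some parameters are very large or very small. We handle these cases by coding with a different MRF from the same class.

\begin{proposition}\label{prop:sparse}
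Under the hypotheses of Theorem \ref{thm:main}(b), one can draw, using $m+\poly(1/\epsilon)$ sweeps, a positively correlated MRF $p''$ with the following properties.
\begin{enumerate}
\item[(i)] It has $\kappa d$ constraints, where $\kappa=\poly(1/\epsilon)$. Each is a copy of an original constraint or is always satisfied.
\item[(ii)] Its parameters are all equal, and their common value lies in $[1/\kappa,1]$.
\item[(iii)] With probability at least $1-4^{-n}$, every image has $p''(\bfx)\ge e^{-3\epsilon d}p(\bfx;\theta)$.
\end{enumerate}
\end{proposition}

It is convenient to write $p(\bfx;\theta)=e^{-\calE_\theta(\bfx)}/Z(\theta)$, where
\[
\calE_\theta(\bfx)=\sum_c\theta_c(1-t_c(\bfx)).
\]
Since $N(C)\ge1$, we have $1\le Z(\theta)\le q^n$. Let $T=\lceil\ln q/(\alpha\epsilon)\rceil$. We first reduce the total weight of the parameters.

\begin{lemma}\label{lem:peel}
With at most $m$ sweeps one can find $\theta'$ such that $0\le\theta'\le\theta$, $\sum_c\theta'_c\le Td$, and $p(\bfx;\theta')\ge e^{-\epsilon n}p(\bfx;\theta)$ for all $\bfx$.
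\end{lemma}

\begin{proof}
We grow a vector $\theta(\tau)$ from $\theta(0)=0$. Call a constraint \emph{active} at time $\tau$ if $\theta_c(\tau)<\theta_c$. Sweep through the active constraints, and let $U$ be the set of those that strictly decrease $N$. Then $|U|\le d$, and every image in $A_U$ satisfies all active constraints. Increase the parameters in $U$ at unit rate until one of them becomes inactive, and then choose a new $U$. Stop at time $T$, or earlier if no constraint is active, and call the result $\theta'$. This takes at most $m$ sweeps, and $\sum_c\theta'_c\le Td$.

If the process stops early, then $\theta'=\theta$ and we are done. Otherwise, let $S$ be the set of constraints active at the end. We have $\calE_{\theta'}\le\calE_\theta$, with equality on $A_S$. Hence $Z(\theta)\ge Z(\theta')\,p(A_S;\theta')$, and
\[
p(\bfx;\theta')\ge p(A_S;\theta')\,p(\bfx;\theta).
\]

To bound $p(A_S;\theta')$, note that positive correlation makes $p(A_{\{c\}};\cdot)$ nondecreasing in every parameter, and therefore at least $\alpha$. Conditioning on a constraint amounts to sending its parameter to infinity. By the chain rule, $p(A_\omega;\cdot)$ is then also nondecreasing in every parameter, and it is at least $\prod_{c\in\omega}p(A_{\{c\}};\cdot)$. Let $U$ be the set in use at time $\tau$. Since $A_U\subseteq A_S$,
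\begin{align*}
-\ln p(A_S;\theta')&\le-\ln p(A_U;\theta(\tau))\le-\sum_{c\in U}\ln p(A_{\{c\}};\theta(\tau))\\
&\le\frac1\alpha\sum_{c\in U}\big(1-p(A_{\{c\}};\theta(\tau))\big)=-\frac1\alpha\,\frac{d}{d\tau}\ln Z(\theta(\tau)).
\end{align*}
Integrating over $[0,T]$ gives $-\ln p(A_S;\theta')\le n\ln q/(\alpha T)\le\epsilon n$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:sparse}]
Add a constraint that is always satisfied, with a parameter that brings the total weight of $\theta'$ to exactly $Td$. Let $\kappa=\lceil2T^2\epsilon^{-2}\ln q\rceil$. Draw $\kappa d$ constraints independently, with probabilities proportional to their weights, and give each the parameter $T/\kappa$. Deleting constraints, repeating them and adding constant ones all preserve positive correlation. This gives (i) and (ii).

For each $\bfx$, the new energy $\calE''(\bfx)$ is a sum of $\kappa d$ independent terms in $[0,T/\kappa]$, and its mean is $\calE_{\theta'}(\bfx)$. By (F4), it differs from its mean by more than $\epsilon d$ with probability at most $2q^{-4d}$. There are $q^n$ images and $d\ge n$, so with probability at least $1-4^{-n}$ this happens for no image. In that case $p''(\bfx)\ge e^{-2\epsilon d}p(\bfx;\theta')$ for all $\bfx$, and Lemma \ref{lem:peel} gives (iii).
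\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}(b)]
Include the drawing of $p''$ in the design, and apply part (a) to $p''$. A sweep for $p''$ costs at most $\poly(1/\epsilon)$ original sweeps, and $e^L\le\poly(1/\epsilon)$ by (ii). We can therefore choose $k=\poly(1/\epsilon)$ so that
\[
\len(\bfx)\le-\log_2p''(\bfx)+\epsilon d+\poly(1/\epsilon)\le-\log_2p(\bfx;\theta)+6\epsilon d+\poly(1/\epsilon).
\]
The probability of failure is at most $4^{-n}+4^{-\kappa d}\le2^{-n}$. Finally, replace $\epsilon$ by $\epsilon/6$.
\end{proof}

\section{Example: Potts and Multispin Ising Models}\label{sec:example}

Suppose that $\calX$ is a group and that each $A_{\{c\}}$ is a subgroup of $\calX^V$. Subgroups $H_1,H_2$ of a finite group $H_0$ satisfy $|H_1||H_2|\le|H_1\cap H_2||H_0|$. Hence $\ln N$ is supermodular, and $t$ is positively correlated by Proposition \ref{prop:super}. Each strict decrease divides $N$ by at least two, so there is a rank bound $d\le n\log_2q$. Two such families are plainly tractable at zero temperature.

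In the \emph{ferromagnetic Potts model}, $\calX=\mathbb Z_q$. The constraints are $x_i=x_j$ for the edges of an arbitrary graph, together with $x_i=0$ for any nodes that carry a field. Here $\alpha=1/q$. The set $A_\omega$ is obtained by freely coloring those clusters of $\omega$ that contain no node bond. Sweeps and indexing take nearly linear time.

In a \emph{linear model}, $\calX$ is a vector space over a finite field, and each constraint is one homogeneous linear equation in the coordinates of $\bfx$. We may again take $\alpha=1/q$, and sweeps and indexing are done by Gaussian elimination. When $\calX=\mathbb F_2$, these are exactly the Ising models with nonnegative coefficients on arbitrary products of spins, studied by Kelly and Sherman \cite{ks}. Ferromagnetic Ashkin--Teller models and Potts lattice gauge theories with prime $q$ are also linear models.

\begin{corollary}\label{cor:examples}
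Fix $q$ and $\epsilon>0$. Every ferromagnetic Potts model and every linear model with $\theta\ge0$ has a polynomial-time prefix code such that, with probability at least $1-2^{-n}$ over the design,
\[
\len(\bfx)\le-\log_2p(\bfx;\theta)+\epsilon n+\poly(1/\epsilon)\qquad\text{for all }\bfx .
\]
For Potts models with bounded average degree and parameters in a fixed compact subset of $(0,\infty)$, the same bound holds with probability at least $1-4^{-m}$ for a code that runs in time $2^{\tilde O(1/\epsilon)}\tilde O(n)$.
\end{corollary}

\begin{proof}
The first statement is Theorem \ref{thm:main}(b), with $\epsilon$ divided by $\log_2q$. For the second, $m=O(n)$ and $L=O(1)$, so Theorem \ref{thm:main}(a) applies with $k=\tilde O(1/\epsilon)$.
\end{proof}

One may wonder whether a better choice of pixel cutset could do as well. A \emph{pixelwise coder} is a polynomial-time algorithm, possibly with a random design, that is given the MRF and the pixels coded so far, and that names the next pixel and a coding distribution for it. This covers arithmetic coding in any efficiently chosen order, including RCC with efficiently computed parameters. If $Q$ is the resulting distribution on images, the coder's redundancy is the divergence $D(p\|Q)$, averaged over the design.

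We assume that decoding random linear codes is exponentially hard, in the following sense. Let $H$ be a uniformly random binary $(\ell/2)\times\ell$ matrix, and let $e$ have $\ell$ independent Bernoulli$(1/20)$ entries. The assumption is that there is a $\gamma>0$ such that every probabilistic polynomial-time algorithm recovers $e$ from $(H,He)$ with probability less than $2^{-\gamma\ell}$, for all sufficiently large even $\ell$.

\begin{proposition}\label{prop:pixel}
Under this assumption, let $b>\max(6,3/\gamma)$ be an integer. For every pixelwise coder and every sufficiently large even $n$, there is a linear model on $n$ pixels, with alphabet $\mathbb F_2^b$ and $bn$ constraints of unrestricted order, on which the coder's redundancy exceeds $n$ bits.
\end{proposition}

\begin{proof}
Let $\ell=bn$, and let $G$ be a uniformly random invertible binary $\ell\times\ell$ matrix. Take the constraints $(G^{-1}\bfx)_c=0$, each with parameter $\ln19$. An image from this model has the form $X=Ge$. Suppose that, for infinitely many even $n$, the redundancy is at most $n$ for every $G$. Let $\mathcal T$ record the locations and values of the first $n/2$ pixels coded.

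Fix a set $S$ of $n/2$ pixels and a vector $e'\ne e$. The probability that $Ge'$ and $Ge$ agree on $S$ is at most $2^{-\ell/2}$. There are at most $2^n\le2^{\ell/7}$ sets $S$, and at most $2^{0.33\ell}$ vectors of weight at most $0.06\ell$. So with probability tending to one, $e$ is the only vector of such weight that is consistent with $\mathcal T$. By Fano's inequality, the entropy of $X$ given $G$, $\mathcal T$ and the design is at most $n$ bits for large $n$. The chain rule for divergence now gives $\E[-\log_2Q(X|\mathcal T)]\le2n$, and Jensen's inequality gives
\[
\E\,Q(X|\mathcal T)\ge2^{-2n}.
\]

We use this to decode. The matrix $H$ has full rank with probability at least $1/2$. In that case choose $S$ uniformly, place $H$ in the rows that belong to $S$, and complete it uniformly to an invertible matrix $G$. Then $G$ is uniform and independent of $S$ and $e$, and $He$ is the restriction of $X=Ge$ to $S$. Run the coder on this model. Whatever $G$, $e$ and the design may be, with probability at least $2^{-n}$ the first $n/2$ pixels that it names are those of $S$, and we can supply their values. Draw the other pixels from $Q(\cdot|\mathcal T)$ and multiply the result by $G^{-1}$. This recovers $e$ with probability at least $2^{-3n-1}$, which exceeds $2^{-\gamma\ell}$ for large $n$ and contradicts the assumption.
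\end{proof}

\section{Concluding Remarks}

For indicator statistics that are tractable at zero temperature, positive correlation gives the kind of guarantee that RCC obtains from the geometry of the lattice. The code keeps the two-step form of RCC, with an approximately coded first part that makes the remainder tractable, but the first part consists of bonds. Positive correlation is equivalent to supermodularity of $\ln N$, and supermodularity does two jobs. It makes each stage computable, and it bounds the influence of a sparse set of bonds by that of a small field. Proposition \ref{prop:pixel} shows, conditionally, that some departure from pixelwise coding is necessary for the class as a whole. It does not show this for the Potts model itself.

The constants are far too large for the code to be practical as it stands, and several questions remain. We do not know whether the dependence on $1/\epsilon$ can be made polynomial, or whether the random design can be replaced by an explicit one. Nor do we know whether tractability at zero temperature can be dropped from the hypotheses. Finally, the theorem says nothing about general real-valued positively correlated statistics, such as those of clock models with many states. A bond representation for these would be the natural next step.

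\begin{thebibliography}{99}
\small
\bibitem{rn2010} M.~G. Reyes and D.~L. Neuhoff, ``Lossless reduced cutset coding of Markov random fields,'' \emph{Data Compression Conference}, 2010.
\bibitem{rn2016} M.~G. Reyes and D.~L. Neuhoff, ``Cutset width and spacing for reduced cutset coding of Markov random fields,'' arXiv:1602.04835, 2016.
\bibitem{rn2009} M.~G. Reyes and D.~L. Neuhoff, ``Entropy bounds for a Markov random subfield,'' \emph{ISIT}, 2009.
\bibitem{rn2017} M.~G. Reyes and D.~L. Neuhoff, ``Row-centric lossless compression of Markov images,'' arXiv:1702.08055, 2017.
\bibitem{tvz} L. Trevisan, S. Vadhan and D. Zuckerman, ``Compression of samplable sources,'' \emph{Computational Complexity}, vol.~14, 2005.
\bibitem{hln} S. Hirahara, Z. Lu and M. Nanashima, ``Optimal coding for randomized Kolmogorov complexity and its applications,'' arXiv:2409.12744, 2024.
\bibitem{js} M. Jerrum and A. Sinclair, ``Polynomial-time approximation algorithms for the Ising model,'' \emph{SIAM J. Comput.}, vol.~22, 1993.
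\bibitem{gj} L.~A. Goldberg and M. Jerrum, ``Approximating the partition function of the ferromagnetic Potts model,'' \emph{J. ACM}, vol.~59, 2012.
\bibitem{ly} J. Liu and Y. Yin, ``Approximating \#BIS in $\exp(\widetilde O(n^{1/3}))$ time,'' arXiv:2611.06657, 2026.
\bibitem{es} R.~G. Edwards and A.~D. Sokal, ``Generalization of the Fortuin--Kasteleyn--Swendsen--Wang representation and Monte Carlo algorithm,'' \emph{Phys. Rev. D}, vol.~38, 1988.
\bibitem{hvc} G.~E. Hinton and D. van Camp, ``Keeping the neural networks simple by minimizing the description length of the weights,'' \emph{COLT}, 1993.
\bibitem{ruan} Y. Ruan, K. Ullrich, D. Severo, J. Townsend, A. Khisti, A. Doucet, A. Makhzani and C.~J. Maddison, ``Improving lossless compression rates via Monte Carlo bits-back coding,'' \emph{ICML}, 2021.
\bibitem{hjmr} P. Harsha, R. Jain, D. McAllester and J. Radhakrishnan, ``The communication complexity of correlation,'' \emph{IEEE Trans. Inform. Theory}, vol.~56, 2010.
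\bibitem{flamich} G. Flamich, M. Havasi and J.~M. Hern\'andez-Lobato, ``Compressing images by encoding their latent representations with relative entropy coding,'' \emph{NeurIPS}, 2020.
\bibitem{dk} J. Djolonga and A. Krause, ``From MAP to marginals: variational inference in Bayesian submodular models,'' \emph{NIPS}, 2014.
\bibitem{sb} T. Shpakova and F. Bach, ``Parameter learning for log-supermodular distributions,'' arXiv:1608.05258, 2016.
\bibitem{hj} T. Hazan and T. Jaakkola, ``On the partition function and random maximum a-posteriori perturbations,'' \emph{ICML}, 2012.
\bibitem{cfyz} X. Chen, W. Feng, Y. Yin and X. Zhang, ``Rapid mixing of Glauber dynamics via spectral independence for all degrees,'' \emph{FOCS}, 2021.
\bibitem{ni} H. Nagamochi and T. Ibaraki, ``A linear-time algorithm for finding a sparse $k$-connected spanning subgraph of a $k$-connected graph,'' \emph{Algorithmica}, vol.~7, 1992.
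\bibitem{fkg} C.~M. Fortuin, P.~W. Kasteleyn and J. Ginibre, ``Correlation inequalities on some partially ordered sets,'' \emph{Comm. Math. Phys.}, vol.~22, 1971.
\bibitem{lovasz} L. Lov\'asz, ``Submodular functions and convexity,'' in \emph{Mathematical Programming: The State of the Art}, Springer, 1983.
\bibitem{zinkevich} M. Zinkevich, ``Online convex programming and generalized infinitesimal gradient ascent,'' \emph{ICML}, 2003.
\bibitem{mcdiarmid} C. McDiarmid, ``On the method of bounded differences,'' in \emph{Surveys in Combinatorics}, Cambridge University Press, 1989.
\bibitem{ks} D.~G. Kelly and S. Sherman, ``General Griffiths' inequalities on correlations in Ising ferromagnets,'' \emph{J. Math. Phys.}, vol.~9, 1968.
\end{thebibliography}

\end{document}
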